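\documentclass[a4paper,12pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{geometry,amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Pp}{\mathbb P}
\newcommand{\En}{\mathcal E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\rl}{\underline r}
\newcommand{\ru}{\overline r}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\title{Mean Shift Detection beyond Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the detection of a shift of a random vector in an unknown direction from an arbitrary subset $T$ of the sphere. For Gaussian noise, the critical radius is known to be of order $\kappa(T)^{-1/2}$, where $\kappa$ is the correlation functional of Abdalla, Paouris and Vershynin.

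We determine all noises with i.i.d.\ coordinates for which this formula holds for every $T$: they are the subgaussian noises that satisfy one second order smoothness condition. For regular densities with tails $\exp(-|y|^\alpha)$, $\alpha>0$, we find the order of the critical radius of every set. We also extend the upper bound to linear processes and short range spin systems and, up to a logarithmic factor, to every noise satisfying a logarithmic Sobolev inequality.
\end{abstract}

\maketitle

\section{Introduction}
Most of what is known about detecting structured signals in high dimension is proved for Gaussian noise. For that noise, the difficulty of the problem is determined by the inner products between the possible signals \cite{APV,ZW}. The proofs use the explicit Gaussian likelihood ratio, and a central limit theorem cannot replace it, because a signal may sit on a few large coordinates.

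This note addresses the following question: {\em for which noises does the Gaussian answer remain correct for every set of signals, and what replaces it for other noises?}

\subsection{Worst case detection problem}
Let $W$ be a random vector in $\R^n$ with known law. A set $\Theta\subset\R^n$ is \emph{detectable} if there is a test for
\[
H_0: X=W,\qquad H_a: X=W+x\quad\text{for some fixed }x\in\Theta
\]
whose type I error and worst type II error are at most $0.1$. Tests may be randomized. For a general noise, detectability need not be monotone in the size of the shift. We therefore attach two critical radii to a nonempty set $T\subseteq S^{n-1}$:
\[
\rl(T)=\inf\{r>0: rT\text{ is detectable}\},\quad
\ru(T)=\sup\{r\ge0: rT\text{ is not detectable}\}.
\]
Then $\rl(T)\le\ru(T)$. We bound the first from below and the second from above.

Throughout, a prime denotes an independent copy. For a bounded random vector $x$ and a bounded set $\Theta$, the correlation functional of \cite{APV} is
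\[
\kappa(x)=\sup_{p\ge1}\left(\frac{\E|\ip{x}{x'}|^p}{p!}\right)^{1/p},\qquad
\kappa(\Theta)=\inf\{\kappa(x): x\text{ takes values in }\Theta\}.
\]
By weak continuity, the infimum may be restricted to finitely valued $x$.

\subsection{Bayesian detection problem}
Here the shift is $rt$, where $t$ is drawn from a prior $\mu$ on the sphere, and the type II error is averaged over $\mu$. A test may now give up on a small part of the prior, so the relevant quantity is
\[
\kappa(\mu,\delta)=\sup\{\kappa(S): S\subseteq S^{n-1}\text{ Borel},\ \mu(S)\ge1-\delta\}.
\]

\subsection{Main results}
Let $\xi$ be a real random variable with law $P$, and let $P_s$ be the law of $\xi+s$.

\begin{definition}\label{def:smooth}
The law $P$ is \emph{smooth} if the likelihood ratios $L_s=dP_s/dP$ exist and, for some $\ell\in L^2(P)$ and $B\ge\|\ell\|_{L^2(P)}$,
\begin{equation}\label{eq:smooth}
\|L_s-1-s\ell\|_{L^2(P)}\le B^2s^2e^{B^2s^2}\qquad\text{for all }s\in\R.
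\end{equation}
\end{definition}

For example, every density $e^{-V}$ with bounded $V''$ is smooth (Remark~\ref{rem:examples}). In all statements below, the implied constants do not depend on $n$ or $T$.

\begin{theorem}[Universality]\label{thm:iid}
Let $W$ have i.i.d.\ coordinates with law $P$.
\begin{enumerate}[(a)]
\item The bound $\rl(T)\gtrsim\kappa(T)^{-1/2}$ holds for all $n$ and $T$ if and only if $P$ is smooth.
\item If $P$ is subgaussian, then $\ru(T)\lesssim\kappa(T)^{-1/2}$ for all $n$ and $T$.
\item We have
\[
\rl(T)\asymp\ru(T)\asymp\frac1{\sqrt{\kappa(T)}}\qquad\text{for all $n$ and all }T\subseteq S^{n-1}
\]
if and only if $P$ is smooth and subgaussian.
\end{enumerate}
\end{theorem}

The Bayesian version is Corollary~\ref{cor:bayes}. The upper bound extends well beyond independent coordinates.

\begin{theorem}[Dependent noise]\label{thm:dep}
Let $T\subseteq S^{n-1}$ and let $A$ be an $n\times d$ matrix. Below, $C$ is an absolute constant.
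\begin{enumerate}[(a)]
\item If $W=A\zeta$, where $\zeta$ has independent coordinates with $\|\zeta_i-\E\zeta_i\|_{\psi_2}\le\sigma$, then $\ru(T)\le C\sigma\|A\|\kappa(T)^{-1/2}$.
\item Let $W=A\zeta$, where $\zeta\in\{-1,1\}^d$ and $K(\theta)=\log\E e^{\ip{\theta}{\zeta}}$ satisfies
\begin{equation}\label{eq:short}
\max_{i_1}\sum_{i_2,\dots,i_m}\sup_{\theta\in\R^d}|\partial_{i_1}\cdots\partial_{i_m}K(\theta)|\le B,\qquad m=2,3,4.
\end{equation}
Then $\ru(T)\le C(B)\|A\|\kappa(T)^{-1/2}$.
\item Let $W$ satisfy the logarithmic Sobolev inequality with constant $\sigma^2$, that is, $\operatorname{Ent}f^2(W)\le2\sigma^2\E|\nabla f(W)|^2$ for all smooth $f$. Then
\[
\ru(T)\le C\sigma\sqrt{\frac{\log(e/\kappa(T))}{\kappa(T)}}.
\]
\end{enumerate}
\end{theorem}

Condition \eqref{eq:short} says that the truncated correlations of order at most four are summable, uniformly in the external field.

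When the tails are not Gaussian, the formula for the radius changes. For $\alpha>0$, let $\phi_\alpha(s)=s$ if $|s|\le1$ and $\phi_\alpha(s)=\sign(s)|s|^{\alpha/2}$ otherwise. Functions of a real variable act on vectors coordinatewise.

\begin{theorem}[Heavier and lighter tails]\label{thm:tails}
Let $W$ have i.i.d.\ coordinates with density $e^{-V}$, where $V\in C^2(\R)$ is even, $V'>0$ on $(0,\infty)$, $V'(y)\asymp y^{\alpha-1}$ for $y\ge1$ with some $\alpha>0$, and $|V''|$ grows at most polynomially. Then, for every $T\subseteq S^{n-1}$,
\[
\rl(T)\asymp\ru(T)\asymp\rho_\alpha(T):=\inf\{r>0:\kappa(\phi_\alpha(rT))\ge1\},
\]
with constants depending only on $V$.
\end{theorem}

This covers, for instance, logistic noise. Section~\ref{s:sparse} gives an explicit form for sparse signals.

The main tool is a contraction principle (Proposition~\ref{prop:contraction}), which compares any sufficiently smooth product experiment with the Gaussian one. Applied to the translates of the noise, it gives the lower bounds. Applied to the \emph{exponential tilts} of the noise, it gives the upper bounds: a mixture of tilts that is hard to detect provides a good test for translations.

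\subsection{Related literature}
Abdalla, Paouris and Vershynin \cite{APV} introduced $\kappa(T)$. For Gaussian noise they proved the lower bound for all sets, by the second moment method \cite{IS}, and the upper bound for regular sets. Zheng and Wang \cite[Corollary 3]{ZW} removed the regularity assumption by means of a Gaussian reverse H\"older inequality. Theorem~\ref{thm:iid} contains their conclusion, up to the values of the constants. Like them, we use the optimality condition of an extremal prior.

The non-Gaussian results on optimal tests that we know concern particular sets of signals, such as sparse mixtures \cite{DJ,CW} and rank one matrices \cite{PWBM}. For a single known shift, Shepp \cite{Shepp} showed that the Gaussian criterion persists exactly when the Fisher information is finite. Theorem~\ref{thm:iid}(a) is a counterpart for arbitrary families of shifts. The work closest to our contraction principle is that of Kunisky \cite{Kun}. Under assumptions on the channel and on the prior, he compares low degree second moments with their Gaussian analogues by expanding the same kernel as ours. Our comparison requires nothing of the prior.

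In Lemmas~\ref{lem:convex} and~\ref{lem:PZ} we use Talagrand's method for bounding a partition function from below \cite[Chapter 2]{Tal}. We also rely on a logarithmic Sobolev inequality of Chen, Chewi and Niles-Weed \cite{CCN}.

\section{Lower Bounds on the Critical Radius}\label{s:lower}
In this section we prove the contraction principle and deduce Theorem~\ref{thm:iid}(a). We write $|\cdot|$ for Hilbert space norms. The \emph{energy} of a bounded random vector $x$ is
\[
\En(x)=\E e^{\ip{x}{x'}}=\sum_{k\ge0}\frac{|\E x^{\otimes k}|^2}{k!}.
\]

\begin{lemma}\label{lem:energy}
Let $x,y$ be bounded random vectors and $\lambda>0$.
\begin{enumerate}[(i)]
\item If $\|A\|\le\lambda$, then $\En(Ax)\le\En(\lambda x)$.
\item If $|x_i|\le y_i$ for all $i$, then $\En(x)\le\En(y)$.
\item $\E e^{\ip{x}{y'}}\le\sqrt{\En(x)\En(y)}$ and $\En(x+y)\le\sqrt{\En(2x)\En(2y)}$.
\item $\lambda^2\kappa(x)\le2\En(\lambda x)$. If $\lambda^2\kappa(x)<1$, then $\En(\lambda x)\le(1-\lambda^2\kappa(x))^{-1}$.
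\end{enumerate}
\end{lemma}

\begin{proof}
Parts (i) and (ii) hold term by term in the series. The first bound in (iii) is the Cauchy--Schwarz inequality for the series. The second follows from it by H\"older's inequality with four factors. For (iv), let $Q=\lambda^2\ip{x}{x'}$. Its odd moments are nonnegative, so $\E|Q|^p/p!\le\E e^{|Q|}\le2\E\cosh Q\le2\En(\lambda x)$. The last claim follows by summing a geometric series.
\end{proof}

\subsection{A contraction principle}
For kernels on $\R$, write $G\preceq\widetilde G$ if $\widetilde G-G$ is positive semidefinite. By the Schur product theorem,
\begin{equation}\label{eq:schur}
0\preceq G_i\preceq\widetilde G_i\text{ for all }i\quad\Longrightarrow\quad
\E\prod_iG_i(x_i,x_i')\le\E\prod_i\widetilde G_i(x_i,x_i').
\end{equation}

\begin{proposition}\label{prop:contraction}
There is an absolute constant $C_0$ with the following property. Let $\Phi_i$ be measurable maps from $\R$ to separable real Hilbert spaces such that $|\Phi_i(s)-sv_i|\le B^2s^2e^{B^2s^2}$ for some vectors $v_i$ with $|v_i|\le B$. Then every bounded random vector $x$ satisfies
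\[
\E\prod_i\big(1+\ip{\Phi_i(x_i)}{\Phi_i(x_i')}\big)\le\En(C_0Bx).
\]
\end{proposition}

\begin{proof}
By scaling, assume that $B=1$. Let $R_i(s)=\Phi_i(s)-sv_i$ and $w(s)=s^2e^{s^2}$. The parallelogram law and the Schur product theorem give
\[
1+\ip{\Phi_i(s)}{\Phi_i(t)}\preceq1+2st+2\ip{R_i(s)}{R_i(t)}
\preceq e^{2st}\big(1+2\ip{R_i(s)}{R_i(t)}\big).
\]
By \eqref{eq:schur}, the Cauchy--Schwarz inequality and the pointwise bound $|R_i|\le w$, the square of the expectation to be estimated is at most
\[
\En(2x)\cdot\E\prod_i\big(1+2w(x_i)w(x_i')\big)^2.
\]
The irregular remainders have now been replaced by an entire function. For $f(s)=\sum_{k\ge1}a_ks^k$, the Cauchy--Schwarz inequality gives
\[
f(s)f(t)\preceq\Big(\sum_{k\ge1}\frac{a_k^2\,k!}{\Lambda^k}\Big)\big(e^{\Lambda st}-1\big).
\]
For $f=w$ and $f=w^2$, the sum is finite when $\Lambda>4$ and tends to zero as $\Lambda\to\infty$. Hence, for an absolute constant $\Lambda>4$,
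\[
1+4w(s)w(t)+4w^2(s)w^2(t)\preceq e^{\Lambda st}.
\]
A second use of \eqref{eq:schur} completes the proof, with $C_0=\sqrt\Lambda$.
\end{proof}

Set $\chi(s)=\min(s^2,|s|)$.

\begin{corollary}\label{cor:contraction}
There is an absolute constant $c_0>0$ such that $\En(\varphi(x))\le\En(x)$ for every bounded random vector $x$ and every measurable $\varphi:\R\to\R$ satisfying $|\varphi(s)-as|\le c_0\chi(s)$ for some $|a|\le c_0$.
\end{corollary}

\begin{proof}
We have $e^{\varphi(s)\varphi(t)}=1+\ip{\Phi(s)}{\Phi(t)}$ with $\Phi=(\varphi^k/\sqrt{k!})_{k\ge1}$. Since $|\varphi(s)|\le2c_0|s|$, we get $|\Phi(s)-ase_1|\le c_0s^2+4c_0^2s^2e^{2c_0^2s^2}$. For small $c_0$, Proposition~\ref{prop:contraction} applies with $B=1/C_0$.
\end{proof}

\begin{proposition}\label{prop:lower}
Let $(P_s)_{s\in\R}$ be a measurable family of laws, not necessarily translates, whose likelihood ratios with respect to $P=P_0$ satisfy \eqref{eq:smooth}. If $\kappa(x)\le1/(11C_0^2B^2)$, then the total variation distance between $\E\bigotimes_iP_{x_i}$ and $P^{\otimes n}$ is less than $1/5$.
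\end{proposition}

\begin{proof}
Take $\Phi_i(s)=L_s-1\in L^2(P)$. The second moment of the likelihood ratio of the mixture is the expectation in Proposition~\ref{prop:contraction}. By Lemma~\ref{lem:energy}(iv), it is at most $1.1$. So the distance is at most $\sqrt{0.1}/2$.
\end{proof}

This proves that smoothness is sufficient in Theorem~\ref{thm:iid}(a).

\begin{remark}\label{rem:examples}
If $P$ has a density $e^{-V}$ with $V\in C^2$, then
\begin{equation}\label{eq:second}
\|L_s\|^2=\E e^{V(\xi+s)-V(\xi)},\qquad
\|\partial_s^2L_s\|^2=\E\big[(V'^2-V'')^2(\xi)\,e^{V(\xi+s)-V(\xi)}\big].
\end{equation}
Suppose that $|V''|\le M$. Then $1=\E e^{V(\xi)-V(\xi-s)}\ge\E e^{sV'(\xi)-Ms^2/2}$, so $V'(\xi)$ is subgaussian. Since $V(\xi+s)-V(\xi)\le sV'(\xi)+Ms^2/2$, Taylor's formula gives \eqref{eq:smooth} with $\ell=V'$.
\end{remark}

\subsection{Smoothness is necessary}

\begin{proof}[End of the proof of Theorem~\ref{thm:iid}(a)]
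Suppose that $rT$ is undetectable whenever $\kappa(rT)<c$, and put $\lambda=25/c$.

We first claim that if $x$ is finitely valued and $\En(\sqrt\lambda x)\le e$, then the total variation distance between $W+x$ and $W$ is at most $0.95$. Otherwise some test has a sum of errors below $0.05$. The values of $x$ at which its type II error is at most $0.1$ carry probability at least $1/2$. Conditioning on them gives a vector $y$ with $\En(\sqrt\lambda y)\le4e$. Fix $r>\max|y|$ and append to $y$ the vector $(r^2-|y|^2)^{1/2}e_J\in\R^d$, with $J$ uniform and independent of $y$. The resulting vector $\widetilde y$ has norm $r$, and its support is detectable by the same test. For large $d$ we have $\En(\sqrt\lambda\widetilde y)\le4e+e^{\lambda r^2}/d\le12$. Thus $\kappa(\widetilde y)\le24/\lambda<c$, a contradiction.

Let $\nu\ne\delta_0$ be a finitely supported law on $\R$, and put
\[
a=\iint(e^{\lambda st}-1)\,d\nu(s)\,d\nu(t),\qquad\varepsilon=(an)^{-1/2}.
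\]
For large $n$, let $x$ have i.i.d.\ coordinates with law $(1-\varepsilon)\delta_0+\varepsilon\nu$. Then $\En(\sqrt\lambda x)=(1+\varepsilon^2a)^n\le e$, so the Hellinger affinity of $W+x$ and $W$ is at least $0.05$. Let $p,q$ be the densities of $P$ and $\nu*P$ with respect to their sum. The affinity equals $(1-H^2/2)^n$, where
\[
H^2=\varepsilon^2\int\frac{(q-p)^2}{\big(\sqrt{p+\varepsilon(q-p)}+\sqrt p\big)^2}.
\]
Therefore $nH^2\le6$. Letting $n\to\infty$, Fatou's lemma shows that $\nu*P\ll P$ and
\begin{equation}\label{eq:necessary}
\Big\|\int(L_s-1)\,d\nu(s)\Big\|^2\le24a.
\end{equation}

Taking $\nu=\delta_s$ gives $\|L_s-1\|^2\le24(e^{\lambda s^2}-1)$. Next, for $s,t\in(0,1]$, let $\nu$ be the centered law on $\{s,-t\}$. Its variance is $st$, so $a\le e^\lambda(st)^2$. With $D_s=(L_s-1)/s$, inequality \eqref{eq:necessary} becomes $\|D_s-D_{-t}\|\lesssim s+t$. Hence $D_s$ has a limit $\ell$ as $s\to0$, and $\|D_s-\ell\|\lesssim|s|$ for $0<|s|\le1$. Together, the two estimates give \eqref{eq:smooth}.
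\end{proof}

\section{Critical Radius: Subgaussian Noise}\label{s:upper}
We now construct the test used in all our upper bounds. It is an average of exponentials whose frequencies are drawn from a least favorable prior.

\begin{lemma}\label{lem:prior}
Let $\Theta$ be a bounded set with $\kappa(\Theta)>0$. There are $0<\lambda\le2\kappa(\Theta)^{-1/2}$ and a random vector $\theta\in\lambda\overline\Theta$ with $\En(\theta)=2$ such that every $y\in\Theta$ satisfies
\begin{equation}\label{eq:prior}
\Pp\Big(\ip{\theta}{y}\ge\frac k{4\lambda}\Big)\ge e^{-2k}\qquad\text{for some integer }k\ge1.
\end{equation}
\end{lemma}

\begin{proof}
The minimum of $\En(\lambda x)$ over laws on $\overline\Theta$ is attained and is continuous in $\lambda$. It equals $1$ at $\lambda=0$. By Lemma~\ref{lem:energy}(iv) and approximation, it is at least $2$ at $\lambda=2\kappa(\Theta)^{-1/2}$. Choose $\lambda$ where it equals $2$, and let $\theta=\lambda x$ for a minimizer $x$. Moving a small mass to $y$ cannot decrease the energy, so $\E e^{\lambda\ip{\theta}{y}}\ge2$. If \eqref{eq:prior} failed, this expectation would be at most $e^{1/4}+\sum_{k\ge1}e^{(k+1)/4-2k}<2$.
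\end{proof}

\subsection{The exponential mixture test}
Let $N$ be a random vector for which $K(v)=\log\E e^{\ip{v}{N}}$ is finite everywhere, and let $\theta$ be a bounded random vector independent of $N$. For an event $S$ in the probability space of $\theta$, set
\[
Z_S(y)=\E_\theta\big[e^{\ip{\theta}{y}-K(\theta)}\mid S\big].
\]
The function $\log Z_S$ is convex, and $\E Z_S(N)=1$.

\begin{definition}
The pair $(N,\theta)$ is \emph{$M$-stable} if, for all $k\ge1$ and all events $S$ with $\Pp(S)\ge e^{-k}$,
\[
\Pp\big(\log Z_S(N)\ge-Mk\big)\ge0.99.
\]
\end{definition}

Stability is unchanged by translating $N$. Moreover, $(AN,\theta)$ is $M$-stable if and only if $(N,A^{\mathsf T}\theta)$ is.

\begin{lemma}[The test]\label{lem:test}
Suppose that the observation $y$ is distributed as $N_0$ under the null and as $N_1$ under the alternative, with log-Laplace transforms $K_0$ and $K_1$. The test that rejects when $\E_\theta e^{\ip{\theta}{y}-K_0(\theta)}\ge100$ has type I error at most $0.01$. Its type II error is at most $0.01$ if $(N_1,\theta)$ is $M$-stable and, for some $k\ge1$,
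\begin{equation}\label{eq:gain}
\Pp\big(K_1(\theta)-K_0(\theta)\ge(M+6)k\big)\ge e^{-k}.
\end{equation}
\end{lemma}

\begin{proof}
The first claim is Markov's inequality. Let $S$ be the event in \eqref{eq:gain} and form $Z_S$ with $K_1$. The statistic is at least $e^{(M+5)k}Z_S(N_1)$, which is at least $e^5>100$ with probability at least $0.99$.
\end{proof}

We call $K_1(\theta)-K_0(\theta)$ the \emph{gain}. For a translation by $y$, it equals $\ip{\theta}{y}$. Thus Lemmas~\ref{lem:prior} and~\ref{lem:test} yield the following.

\begin{corollary}\label{cor:shift}
Let $\Theta$ and $\theta$ be as in Lemma~\ref{lem:prior}, and let $c>0$. If $(N,c\theta)$ is $M$-stable and $\sqrt{\kappa(\Theta)}\ge16(M+6)/c$, then $\Theta$ is detectable in the noise $N$, with both errors at most $0.01$.
\end{corollary}

\subsection{Verifying stability}

\begin{lemma}\label{lem:convex}
Let $N$ satisfy the logarithmic Sobolev inequality with constant $\sigma^2$. Suppose that, whenever $\Pp(S)\ge e^{-k}$ with $k\ge1$, the set
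\[
\mathcal G=\{y: Z_S(y)\ge1/4,\ |\nabla\log Z_S(y)|^2\le64k\}
\]
satisfies $\Pp(N\in\mathcal G)\ge e^{-10k}$. Then $(N,\theta)$ is $C(1+\sigma)$-stable.
\end{lemma}

\begin{proof}
By Herbst's argument \cite[Chapter 5]{Led}, every $1$-Lipschitz $f$ satisfies $\Pp(|f(N)-\E f(N)|\ge u)\le2e^{-u^2/2\sigma^2}$. Take for $f$ the distance to $\mathcal G$. We get first $\E f(N)\le C\sigma\sqrt k$, and then $f(N)\le C'\sigma\sqrt k$ with probability at least $0.99$. By convexity, $\log Z_S\ge-\log4-8\sqrt k\,f$.
\end{proof}

Put $D(u,v)=K(u+v)-K(u)-K(v)$.

\begin{lemma}\label{lem:PZ}
If $N$ satisfies the logarithmic Sobolev inequality with constant $\sigma^2$ and
\begin{equation}\label{eq:PZ}
\E\exp\big(D(\theta,\theta')+\ip{\theta}{\theta'}\big)\le2,
\end{equation}
then $(N,\theta)$ is $C(1+\sigma)$-stable.
\end{lemma}

\begin{proof}
Write $Z=Z_S(N)$ and $m=\nabla\log Z_S(N)$. The vector $m$ is the mean of the conditional law of $\theta$ given $S$, reweighted by $e^{\ip{\theta}{N}-K(\theta)}/Z$. Jensen's inequality for two independent samples from this law gives
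\[
\E Z^2e^{|m|^2}\le\Pp(S)^{-2}\,\E e^{D(\theta,\theta')+\ip{\theta}{\theta'}}\le2e^{2k}.
\]
By the Paley--Zygmund inequality, $\Pp(Z\ge1/2)\ge e^{-2k}/8$. By Markov's inequality, $\Pp(Z\ge1/2,\ |m|^2>4k+5)\le8e^{-2k-5}\le e^{-2k}/16$. So Lemma~\ref{lem:convex} applies.
\end{proof}

From now on, $g$ is a standard Gaussian vector independent of everything else. We use the following case of \cite[Theorem 1]{CCN}: there are absolute constants $C_1,C_2$ such that, in dimension one, $\xi+C_1g$ satisfies the logarithmic Sobolev inequality with constant $C_2$ whenever $\|\xi-\E\xi\|_{\psi_2}\le1$.

\begin{proposition}\label{prop:stable}
There are absolute constants $C_3,M_0$ with the following property. If $\zeta$ has independent coordinates with $\|\zeta_i-\E\zeta_i\|_{\psi_2}\le\sigma$, and $\En(C_3\sigma\theta)\le2$, then $(\zeta+C_1\sigma g,\theta)$ is $M_0$-stable.
\end{proposition}

\begin{proof}
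We may assume that $\sigma=1$ and $\E\zeta=0$. The logarithmic Sobolev inequality for $N=\zeta+C_1g$ follows by tensorization. Let $\eta=N+g'$, and define $L^2$-valued maps by $\Phi_i(s)=e^{s\eta_i}/\E e^{s\eta_i}-1$. Then
\[
\exp\big(D(u,v)+\ip uv\big)=\prod_i\big(1+\ip{\Phi_i(u_i)}{\Phi_i(v_i)}\big).
\]
Since $1\le\E e^{s\eta_i}\le e^{Cs^2}$ and $|e^y-1-y|\le y^2e^{|y|}$, we have $\|\Phi_i(s)-s\eta_i\|_{L^2}\le C's^2e^{C's^2}$. Proposition~\ref{prop:contraction} now gives \eqref{eq:PZ}.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:dep}(a) and~\ref{thm:iid}(b)]
By scaling, assume that $\sigma=\|A\|=1$. Adding $C_1Ag$ to the observation changes the noise to $N=A(\zeta+C_1g)$. Let $\theta$ be given by Lemma~\ref{lem:prior} for $\Theta=rT$. Since $\En(A^{\mathsf T}\theta)\le2$, the pair $(N,\theta/C_3)$ is $M_0$-stable. By Corollary~\ref{cor:shift}, $rT$ is detectable whenever $r^2\kappa(T)$ exceeds an absolute constant.
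\end{proof}

\subsection{Subgaussian tails are necessary}

\begin{proof}[Proof of Theorem~\ref{thm:iid}(c)]
In view of (a) and (b), we must show that a smooth $P$ for which the upper bound holds is subgaussian. Let $T_n=\{\pm e_1,\dots,\pm e_n\}$ with $n\ge2$. Every prior on $T_n$ has $\Pp(|\ip{t}{t'}|=1)\ge1/n$. Hence $\kappa(T_n)\gtrsim1/\log n$, and so $\ru(T_n)^2\lesssim\log n$.

All translates of $P$ are absolutely continuous with respect to $P$, so $P$ has an almost everywhere positive density $p$. Choose $R$ such that $\Omega=\{|\xi|\le R,\ p(\xi)\le R\}$ has probability at least $0.95$. Fix $b\in\R$ and let $w=P([b,b+1])$. If $|y-b|\le R$, then $\int_{|s|\le R+1}p(y-s)^2\,ds\ge w^2$. Therefore
\[
w^2\int_{|y-b|\le R}\frac{dy}{p(y)}\le\int_{|s|\le R+1}\|L_s\|^2\,ds\lesssim1.
\]
It follows that the density $q$ of $b+\xi$ given $\Omega$ satisfies $\int q^2/p\lesssim w^{-2}$, uniformly in $b$.

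Replace one uniformly chosen coordinate of $W$ by a sample from $q$. The $\chi^2$ divergence of the result from $W$ is at most $n^{-1}\int q^2/p$. So for $n=\lceil Cw^{-2}\rceil$ with $C$ large, and $J$ uniform, $W+be_J$ is within $0.15$ of $W$ in total variation. Then $|b|T_n$ is not detectable, and $b^2\lesssim\log n$. This means that $w\le C'e^{-cb^2}$.
\end{proof}

\subsection{The Bayesian setting}

\begin{corollary}\label{cor:bayes}
Let $W$ have i.i.d.\ coordinates with a smooth subgaussian law $P$. There are $c,C>0$, depending only on $P$, such that for every prior $\mu$ on the sphere, a Bayesian test with both errors at most $0.1$ exists if $r^2\kappa(\mu,0.05)\ge C$ and does not exist if $r^2\kappa(\mu,0.15)<c$.
\end{corollary}

\begin{proof}
In the first case, choose $S$ with $\mu(S)\ge0.95$ and $r^2\kappa(S)\ge C/2$. The test constructed above for $rS$ has average type II error at most $0.06$.

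Conversely, suppose that a test exists. The set $S$ of directions at which its type II error is at most $2/3$ has $\mu(S)\ge0.85$. For every prior on $S$, the mixture is at total variation distance at least $1/3-1/10>1/5$ from the null. Proposition~\ref{prop:lower} gives $r^2\kappa(S)\ge c$.
\end{proof}

\section{Critical Radius: Dependent Noise}\label{s:dep}
We use the same test, and only the verification of stability changes.

\subsection{Short range spin systems}

\begin{proof}[Proof of Theorem~\ref{thm:dep}(b)]
Let $N=\zeta+\sqrt{2B}g$. As in the proof of part (a), it suffices to find $c,M>0$, depending only on $B$, such that $(N,c\vartheta)$ is $M$-stable whenever $\En(\vartheta)\le2$.

Since $|\zeta|$ is constant, the density of $N$ is proportional to $\exp(K(y/2B)-|y|^2/4B)$, where $K$ is the function in \eqref{eq:short}. We have $\|\nabla^2K\|\le B$. By the Bakry--\'Emery criterion \cite[Chapter 5]{Led}, $N$ satisfies the logarithmic Sobolev inequality with constant $4B$. It remains to check \eqref{eq:PZ} for $\theta=c\vartheta$.

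Let $b_{i_1\dots i_m}$ be the suprema in \eqref{eq:short}, and let $G_{ij}=b_{ij}+\sum_kb_{ijk}+\sum_{k,l}b_{ijkl}$. The matrix $G$ is symmetric with nonnegative entries, and $\|G\|\le3B$. Let $u$ be the vector obtained by clipping the coordinates of $\theta$ to $[-1,1]$. For a smooth function $f$, Taylor's formula gives $f(\theta)-f(0)=\ip{u}{\nabla f(0)}+R_\theta f$, where
\[
R_\theta f=\sum_i(\theta_i-u_i)\int_0^1\partial_if(u+s(\theta-u))\,ds
+\sum_{i,k}u_iu_k\int_0^1(1-s)\,\partial_i\partial_kf(su)\,ds.
\]
Here $|\theta_i-u_i|\le\chi(\theta_i)$ and $2|u_iu_k|\le\chi(\theta_i)+\chi(\theta_k)$. Apply this expansion in each of the two variables of $K(\theta+\theta')$. With $H=\nabla^2K(0)$ and $\rho_j=R_\theta\partial_jK$, we obtain
\[
K(\theta+\theta')-K(\theta)-K(\theta')\le\ip{u}{Hu'}+\ip{\rho}{u'}+\ip{u}{\rho'}+\ip{\chi(\theta)}{G\chi(\theta')},
\]
and $|\rho_j|\le(G\chi(\theta))_j$. The exponent in \eqref{eq:PZ} is the left side plus $(2B+1)\ip{\theta}{\theta'}$. So it is at most a sum of five terms $\ip{y}{z'}$, where $y$ and $z$ belong to the list
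\[
\theta,\quad(2B+1)\theta,\quad u,\quad Hu,\quad\chi(\theta),\quad G\chi(\theta),\quad\rho.
\]
Note that $\chi(cs)\le c\chi(s)$ for $c\le1$. If $c$ is small in terms of $B$, Corollary~\ref{cor:contraction} and Lemma~\ref{lem:energy}(i),(ii) therefore give $\En(\sqrt5y)\le\En(\vartheta)\le2$ for every $y$ in the list. H\"older's inequality and Lemma~\ref{lem:energy}(iii) prove \eqref{eq:PZ}.
\end{proof}

\subsection{Logarithmic Sobolev noise}
Here there are no distinguished coordinates. We replace the contraction principle by a differential inequality along an auxiliary Gaussian observation.

\begin{proof}[Proof of Theorem~\ref{thm:dep}(c)]
Write $\kappa=\kappa(T)\le1$ and $\delta^{-2}=2\log(4e/\kappa)$. Multiply the observation by $\delta/\sigma$. The new noise $N$ has logarithmic Sobolev constant $\delta^2\le1$, and the new set of shifts is $\Theta=(\delta r/\sigma)T$. The vector $\theta$ of Lemma~\ref{lem:prior} satisfies $|\theta|^2\le4/\kappa$. By Corollary~\ref{cor:shift}, it is enough to verify the hypothesis of Lemma~\ref{lem:convex} for $(N,\theta)$.

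Let $\Pp(S)\ge e^{-k}$ and let $\pi$ be the law of $N$. Draw $\theta$ conditionally on $S$. Given $\theta$, draw $Y$ with density $e^{\ip{\theta}{y}-K(\theta)}$ with respect to $\pi$. Thus $Y$ has density $Z_S$. Let $G_s=s\theta+\beta_s$, where $\beta$ is an independent standard Brownian motion. Define
\[
F(s)=\operatorname{KL}\big(\operatorname{Law}(Y,G_s)\,\|\,\pi\otimes\mathcal N(0,sI)\big),\qquad
U(s)=\E\big|\E[\theta\mid Y,G_s]\big|^2.
\]
The function $U$ is nondecreasing, and $F'=U/2$ by the relation between mutual information and mean square error \cite{GSV}, applied conditionally on $Y$.

We split $F(s)$ by the chain rule. For $s\le1$, the relative entropy of $G_s$ is at most the logarithm of the second moment of its likelihood ratio. This is at most $\log(e^{2k}\En(\theta))\le2k+1$, where $\En(\theta)=2$ is the unconditioned energy. Given $G_s$, the density of $Y$ with respect to $\pi$ has logarithmic gradient $\E[\theta\mid Y=y,G_s]$. The logarithmic Sobolev inequality therefore gives
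\[
F(s)-(2k+1)\le\frac{\delta^2}2U(s)=\delta^2F'(s),\qquad0<s\le1.
\]
Hence $(F(s)-2k-1)e^{-s/\delta^2}$ is nondecreasing, and
\[
F(1/2)\le2k+1+e^{-1/(2\delta^2)}\,\frac{2\delta^2}\kappa\le2k+2.
\]
Consequently $F(0)\le4k$ and $\E|\nabla\log Z_S(Y)|^2=U(0)\le4F(1/2)\le16k$.

Also $\Pp(Z_S(Y)<1/4)\le1/4$. So $\Pp(Y\in\mathcal G)\ge1/2$, by Markov's inequality. Finally, data processing gives $\frac12\log(1/\pi(\mathcal G))\le F(0)+\log2$, and thus $\pi(\mathcal G)\ge e^{-10k}$.
\end{proof}

\section{Critical Radius: Heavier and Lighter Tails}\label{s:tails}
In this section $V$ is as in Theorem~\ref{thm:tails}, $p=e^{-V}$ and $\phi=\phi_\alpha$. Constants may depend on $V$. Large coordinates will be sorted by dyadic size, and we need to control the cost of merging the sizes again.

\begin{lemma}\label{lem:merge}
Let $b=(b_{ij})$, $j\ge0$, be a finite random array with $b_{ij}\in\{0,2^j\}$ and at most one nonzero entry for each $i$. Let $\bar b_i=\sum_jb_{ij}$. Then $\En(\lambda^{3/2}\bar b/4)\le\En(\lambda b)$ for $0<\lambda\le1$.
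\end{lemma}

\begin{proof}
By the Cauchy--Schwarz inequality, every positive semidefinite matrix $(G_{jl})_{j,l\ge0}$ is dominated by the diagonal matrix with entries $2^{j+1}G_{jj}$. Apply this to $G_{jl}=\exp(\lambda^32^{j+l}/16)-1$. With $y=\lambda^24^j$,
\[
2^{j+1}G_{jj}\le\tfrac18y^{3/2}e^{y/16}\le ye^{y/2}\le e^y-1.
\]
The claim follows from \eqref{eq:schur}.
\end{proof}

\begin{proposition}\label{prop:tails}
There are $a_-,a_+>0$ such that a bounded set $\Theta$ is not detectable if $\kappa(\phi(\Theta))<a_-$, and is detectable if $\kappa(\phi(\Theta))>a_+$.
\end{proposition}

\begin{proof}
\textbf{Lower bound.} For every $\varepsilon>0$,
\[
V(y+s)-V(y)\le\varepsilon|y|^\alpha+C_\varepsilon(1+|s|^\alpha).
\]
Indeed, for $R\ge2$ the left side is at most $C|s||y|^{\alpha-1}\le C|y|^\alpha/R$ when $|y|\ge R(1+|s|)$, and at most $C_R(1+|s|^\alpha)$ otherwise. Since $\E e^{\varepsilon|\xi|^\alpha}<\infty$ for small $\varepsilon$, the formulas \eqref{eq:second} show that $\|\partial_s^2L_s\|\le C$ for $|s|\le1$ and $\|L_s\|\le e^{C|s|^\alpha}$ for $|s|\ge1$. So the family $(P_{\phi^{-1}(s)})$ satisfies \eqref{eq:smooth}, and Proposition~\ref{prop:lower} provides $a_-$.

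\medskip
\textbf{Separating small and large coordinates.} Let
\[
m(s)=\E\sign(s+\xi),\qquad b_j(s)=2^j\,\mathbf 1\{2^j\le|\phi(s)|<2^{j+1}\},\quad j\ge0,
\]
and $z(x)=\big((m(x_i))_i,(b_j(x_i))_{i,j}\big)$. Only finitely many $j$ occur on $\Theta$. The function $m$ is odd, $C^2$ and strictly increasing, with $m'(0)>0$ and $|m|\le1$.

We claim that for every $\kappa_0\ge4$ there is $a_+$ such that $\kappa(\phi(\Theta))>a_+$ implies $\kappa(z(\Theta))\ge\kappa_0$. Suppose that a finitely valued $x\in\Theta$ has $\kappa(z(x))<\kappa_0$. Then $\En(\varepsilon z(x))\le2$ for $\varepsilon=(2\kappa_0)^{-1/2}$. Write $\phi=f_1+f_2$ with $f_1(s)=s\mathbf 1\{|s|<1\}$. We have $f_1=\varphi(\varepsilon m)$ for a bounded function $\varphi$ with $\varphi(u)=au+O(u^2)$, and $|f_2|\le2\sum_jb_j$. Corollary~\ref{cor:contraction}, Lemma~\ref{lem:merge} and Lemma~\ref{lem:energy}(i),(ii) give $\eta>0$, depending only on $\kappa_0$ and $V$, such that $\En(\eta f_1(x))\le2$ and $\En(\eta f_2(x))\le2$. By Lemma~\ref{lem:energy}(iii),(iv), $\kappa(\phi(x))\le16/\eta^2$. This proves the claim.

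Apply Lemma~\ref{lem:prior} to $z(\Theta)$. We obtain $\lambda\le2/\sqrt{\kappa_0}$ and a random vector $(u,\lambda b)$ of energy $2$, where $|u_i|\le1$ and $b$ is an array as in Lemma~\ref{lem:merge}. Fix $x\in\Theta$ and put
\[
\Sigma_1=\sum_iu_im(x_i),\qquad\Sigma_2=\sum_iu_i^2m(x_i)^2,\qquad\Sigma_3=\lambda\sum_{i,j}b_{ij}b_j(x_i).
\]
For some $k\ge1$ we have
\begin{equation}\label{eq:sigma}
\Pp\big(\Sigma_1+\Sigma_3\ge k/(4\lambda)\big)\ge e^{-2k}.
\end{equation}

\medskip
\textbf{Three tests.} Each test transforms the coordinates of $X$, adds Gaussian noise as in Proposition~\ref{prop:stable}, and applies Lemma~\ref{lem:test}. The added noise does not affect the gain. For a small constant $\gamma\le1/2$, the transformations and the frequencies are
\[
\begin{array}{lll}
\text{Test 1:}&Y_i=\sign X_i,&\theta_i=\operatorname{artanh}(\gamma u_i);\\
\text{Test 2:}&Y_i=\mathbf 1\{|X_i|>1\},&\theta_i=\gamma u_i^2;\\
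\text{Test 3:}&Y_i=|\phi(X_i)|,&\theta_i=\gamma\lambda^{3/2}\bar b_i.
\end{array}
\]
None of them depends on $x$. By Corollary~\ref{cor:contraction} and Lemma~\ref{lem:merge}, for any given constant $C$ we have $\En(C\theta)\le2$ in all three cases, provided that $\gamma$ is small in terms of $C$ alone. In Tests 1 and 2 the variables $Y_i$ are bounded, so Proposition~\ref{prop:stable} gives $M_0$-stability under the alternative.

The gain of Test 1 is
\[
\sum_i\log\big(1+\gamma u_im(x_i)\big)\ge\gamma\Sigma_1-\gamma^2\Sigma_2.
\]
For Test 2, let $q(s)=\Pp(|s+\xi|>1)$. This function is even and increasing on $(0,\infty)$, and $q''(0)=-2p'(1)>0$. Hence $q(s)-q(0)\gtrsim m(s)^2$, and the gain is
\[
\sum_i\log\frac{1+q(x_i)(e^{\theta_i}-1)}{1+q(0)(e^{\theta_i}-1)}\gtrsim\gamma\Sigma_2.
\]

The statistic of Test 3 is nondecreasing in each $Y_i$. To bound its type II error, we may therefore replace the $Y_i$ by stochastically smaller variables. Let $Y^{(s)}$ have the law of $|\phi(s+\xi)|$. Since $p$ is even and strictly unimodal, $\Pp(Y^{(s)}>y)>\Pp(Y^{(0)}>y)$ for $s\ne0$ and $y>0$. Couple the variables so that $Y^{(s)}\ge Y^{(0)}$, set $h=\phi(|s|/2)$, and replace $Y^{(s)}$ by
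\[
\widetilde Y^{(s)}=\max\big(Y^{(0)},\min(Y^{(s)},h)\big)\in[Y^{(0)},Y^{(s)}].
\]
The variable $Y^{(0)}$ is subgaussian. Moreover,
\[
|\widetilde Y^{(s)}-h|\le Y^{(0)}+h\mathbf 1\{Y^{(s)}<h\},\qquad\Pp(Y^{(s)}<h)\le\Pp(Y^{(0)}\ge h).
\]
So the centered $\psi_2$ norm of $\widetilde Y^{(s)}$ is bounded uniformly in $s$, and Proposition~\ref{prop:stable} applies again. For $|s|\ge1$,
\[
\E\widetilde Y^{(s)}-\E Y^{(0)}=\int_0^h\big(\Pp(Y^{(s)}>y)-\Pp(Y^{(0)}>y)\big)\,dy\gtrsim|\phi(s)|,
\]
because the integral is positive, continuous in $s$, and asymptotic to $h$ as $|s|\to\infty$. Every coordinate contributes a nonnegative amount to the gain. If $b_{ij}b_j(x_i)\ne0$, then $\theta_i=\gamma\lambda^{3/2}2^j$, and Jensen's inequality shows that the contribution is at least $c\theta_i2^j-C\theta_i^2\gtrsim\theta_i2^j$ for small $\gamma$. Thus the gain of Test 3 is at least $c'\gamma\sqrt\lambda\,\Sigma_3$.

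\medskip
\textbf{Conclusion.} Fix $\gamma$. On the event in \eqref{eq:sigma}, one of the three gains is at least $ck/\sqrt\lambda$. Indeed, use Test 3 if $\Sigma_3\ge k/(8\lambda)$. Otherwise $\Sigma_1\ge k/(8\lambda)$, and we use Test 1 if $\Sigma_2\le\Sigma_1$ and Test 2 if not. So one fixed test has such a gain with probability at least $e^{-2k}/3\ge e^{-4k}$. If $\kappa_0$ is a large enough constant, this is \eqref{eq:gain} with $4k$ in place of $k$. Rejecting when any of the three tests rejects gives errors at most $0.03$ and $0.01$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tails}]
Fix $\Lambda>\max(1,a_+,1/a_-)$. We show that there is a constant $R_0$ such that, for every bounded random vector $x$ and every $R\ge R_0$,
\begin{equation}\label{eq:scale}
\kappa(\phi(Rx))\le\Lambda\quad\Longrightarrow\quad\kappa(\phi(x))\le1/\Lambda.
\end{equation}
Let $\varepsilon=(2\Lambda)^{-1/2}$ and $\varphi(u)=2\sqrt\Lambda\,\phi\big(\phi^{-1}(u/\varepsilon)/R\big)$. This function is linear on $[-\varepsilon,\varepsilon]$, and $|\varphi(u)|\le2\sqrt\Lambda\,R^{-\min(1,\alpha/2)}|u|/\varepsilon$. For large $R$, Corollary~\ref{cor:contraction} gives $\En(2\sqrt\Lambda\,\phi(x))\le\En(\varepsilon\phi(Rx))\le2$. Lemma~\ref{lem:energy}(iv) then yields \eqref{eq:scale}.

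By \eqref{eq:scale}, we have $\kappa(\phi(rT))<a_-$ if $r<\rho_\alpha(T)/R_0$, and $\kappa(\phi(rT))>a_+$ if $r>R_0\rho_\alpha(T)$. Proposition~\ref{prop:tails} finishes the proof.
\end{proof}

\subsection{Application to Sparse Vectors}\label{s:sparse}
Let $T$ be any family of vectors having exactly $s$ nonzero coordinates, each equal to $\pm s^{-1/2}$. Normalized indicators of submatrices, cliques or paths of a given size are examples. Then $\phi_\alpha(rT)=\sqrt s\,\phi_\alpha(r/\sqrt s)\,T$, and Theorem~\ref{thm:tails} gives
\[
\rl(T)\asymp\ru(T)\asymp
\begin{cases}
\kappa(T)^{-1/2},&s\kappa(T)\ge1,\\
\sqrt s\,\big(s\kappa(T)\big)^{-1/\alpha},&s\kappa(T)<1.
\end{cases}
\]
So the Gaussian radius of such a family determines its radius for all of these noises. For the full family with $s\le\sqrt n$, the proof of \cite[Theorem 2.2]{APV} gives $\kappa(T)^{-1}\asymp s\log(en/s^2)$. Its radius is therefore of order $\sqrt s\,\log^{1/\alpha}(en/s^2)$.

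\begin{remark}[Open problems]
We do not know whether the logarithm in Theorem~\ref{thm:dep}(c) can be removed. For smooth laws with polynomial tails, we have only the lower bound of Theorem~\ref{thm:iid}(a), which by part (c) cannot be sharp for every set. Our tests use the law of the noise and a least favorable prior, and we make no claim about their computational cost.
\end{remark}

\end{document}
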